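# Stabilizability of multi-agent systems under event-triggered harmonic control with constant gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmonic control stabilizes a network by neighbor state feedback alone. Applied continuously, it fails unless the traces of the agents have a negative sum. This note studies it under event-triggered sampling, for heterogeneous linear agents on a directed graph, with constant gains and a separately triggered zero-order hold on each scalar input. A set $\Lambda$ of open-loop eigenvalues is defined by a controllability test and two counting conditions on the graph, and it is proved that no triggering rule removes these modes. Conversely, suppose that no strongly connected component is a *scalar ring*, that is, a single directed cycle of agents with one-dimensional controllable subspaces. Then the network is stabilizable if and only if $\Lambda$ lies in the open left half-plane. A periodic schedule suffices, and it can be made deadbeat when $\Lambda$ is empty. Thus timing alone removes the trace obstruction. Scalar rings whose controllable poles are all nonnegative are shown to be unstabilizable, which completes the classification for identical single-input agents. The results assert existence and give no bounds on the gains or the period.

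## 1 Introduction

Stabilizability of multi-agent systems is usually studied with both neighbor feedback and self-feedback available [1]. When only the interconnection gains may be designed, the problem is called harmonic control. Duan et al. [2] solved it for two subsystems, and Liu et al. [3] studied heterogeneous networks. Sun et al. [4] record the design problem for more than two subsystems as open. They also note that little is known about event-triggered stabilizability on directed graphs. Their protocol drives the followers to the convex hull of the leaders, and they obtain convergence to the origin when the agents are already Hurwitz.

Continuous harmonic control meets two obstructions. It cannot change the trace of the system matrix, and with constant gains it cannot move the fixed modes of Wang and Davison [5], [6]. Many fixed modes can be removed by time-varying controllers [7], [8], or by sampling followed by dynamic compensation [9]. Pajic et al. [10] relate geometric multiplicities to graph connectivity when the network itself is a dynamic compensator. Finite-time stabilization by static output feedback was obtained by Artstein and Weiss [11] with time-varying gains, and recently by Zhang and Fridman [12] with time-varying gains and delays. For constant gains applied continuously, the general static output feedback problem is NP-hard [13].

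These positive results add controller dynamics or vary the gains. An event-triggered controller has another resource: it chooses when to sample. This note determines what that resource achieves in harmonic control when each scalar input is triggered separately. The contributions are as follows.

1. A set $\Lambda$ of modes is identified that survive all gains and all triggering rules, including centralized and state-dependent ones.
2. For networks without scalar rings, stability of $\Lambda$ is proved necessary and sufficient for stabilizability. The best decay rate and the deadbeat case are also determined. No assumption is made on the traces or on the genericity of the agents.
3. For the stabilizable networks in item 2, an implementation with local threshold tests and a positive minimum inter-event time is given.
4. Scalar rings are shown to be a true exception. Identical, stabilizable, non-Hurwitz single-input agents can be stabilized exactly when disjoint directed cycles cover the graph and no component is a scalar ring.

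The problem for continuously applied constant gains is a different one and is not settled here.

Section 2 contains the preliminaries and the problem. Section 3 proves the main results. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries and problem description

### 2.1 Theory of graph

Let $\mathcal G$ be a directed graph on $\{1,\dots,N\}$ without self-loops. An edge $j\to i$ means that agent $i$ can read the state of agent $j$. A *component* is a strongly connected component. For a set $W$ contained in one component, $W^+$ denotes the set of vertices $i$ **of that component** such that $j\to i$ for some $j\in W$.

We use Hall's marriage theorem and the following result.

**Lemma 1** (Hoffman [14]). Let each arc of a directed graph have an integer lower bound and an integer or infinite upper bound that is at least as large. An integer circulation within these bounds exists if and only if, for every vertex set, the sum of the lower bounds of the entering arcs is at most the sum of the upper bounds of the leaving arcs.

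### 2.2 Basic definitions and lemmas

In this subsection $\dot\xi=A\xi+bu$ is a controllable single-input system of order $n$.

**Definition 1.** The *flat output* is $w=c_f\xi$, where $c_fA^kb=0$ for $k<n-1$ and $c_fA^{n-1}b=1$.

The state $\xi$ is in linear bijection with $(w,\dots,w^{(n-1)})$, and $Lw=u$ for $L=\det(\frac{d}{dt}I-A)$.

**Lemma 2** (Pólya [15]). On some interval $[0,T_0]$ there are smooth nonvanishing functions $\rho_j$ with
$$L=\rho_n\tfrac{d}{dt}\rho_{n-1}\cdots\tfrac{d}{dt}\rho_0 .$$
For $n=1$, any $T_0$ will do.

The next lemma is a zero count of Schoenberg–Whitney type [16].

**Lemma 3.** Let $0\le\tau_1<\dots<\tau_{q+1}\le T_0$, let $u$ be constant on each $(\tau_k,\tau_{k+1})$, and let $\xi(\tau_1)=\xi(\tau_{q+1})=0$. If $w$ has a zero in all but at most $n$ of these open intervals, then $u=0$ on all of them.

*Proof.* Otherwise take a maximal run of $r\ge1$ consecutive intervals on none of which $w$ vanishes identically. Then $\xi=0$ at both ends of the run. Put $w_0=\rho_0w$ and $w_j=\rho_j\dot w_{j-1}$, so that $w_n=u$. For $j<n$, the function $w_j$ is continuous and vanishes at both ends.

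The function $w_0$ has at least $s=\max(r-n,0)$ interior zeros. It vanishes on no subinterval, because $w$ is piecewise analytic. Hence $w_1$ changes sign at least $s+1$ times. By Rolle's argument, each further differentiation adds a sign change. So $u$ changes sign at least $s+n\ge r$ times, which is impossible with $r$ constant pieces. ∎

A system of order at least two can produce more zero crossings than its input has switches. The sufficiency proof uses this surplus.

**Lemma 4.** Let $n\ge2$, let the row $c_1$ satisfy $c_1b=1$, and let $D\in\mathbb N$ and $T_0>0$. There are a row $c=c_1-\gamma c_f$, instants $0=\sigma_0<\dots<\sigma_{p+1}=T\le T_0$, and input values $v_k$ on $[\sigma_k,\sigma_{k+1})$, with $v_0=1$, such that:

1. $\xi(0)=\xi(T)=0$;
2. $c\xi$ has a simple zero in each $(\sigma_{k-1},\sigma_k)$, $1\le k\le p$, and two simple zeros in $D$ of these intervals;
3. the affine map $(v_1,\dots,v_p)\mapsto\xi(T)$ is onto.

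*Proof.* Let $X(t)=\int_0^te^{As}b\,ds$ and $\gamma=n!/\varepsilon^{n-1}$. As $\varepsilon\to0$, the function $cX(\varepsilon t)/\varepsilon$ tends to $t-t^n$ locally in $C^1$. Fix a small $\varepsilon$. Then $cX$ has simple zeros at $0$ and near $\varepsilon$, and it is nonzero at $-\varepsilon/2$ and $2\varepsilon$.

Take the trajectory $X$ on $[0,2\varepsilon]$, then $D$ copies of $X$ on $[-\varepsilon/2,2\varepsilon]$, and finally $X$ on $[-\varepsilon/2,0]$. All these pieces have input $1$. It remains to join $X(2\varepsilon)$ to $X(-\varepsilon/2)$ in arbitrarily short time, with a simple zero in every interval of constant input.

Choose $r\in\{n+1,n+2\}$ so that $(-1)^r$ is the sign of $cX(2\varepsilon)\cdot cX(-\varepsilon/2)$, and use $r$ intervals of length $\delta$. For small $\delta$ the pair $(e^{A\delta},X(\delta))$ is controllable, so some input $u^0$ on this grid joins the two states. Write
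$$\det(zI-e^{A\delta})(z-1)^{r-1-n}=\sum_{k=0}^{r-1}\chi_kz^{r-1-k},$$
and let $u^1=\chi_k/\delta$ on $[k\delta,(k+1)\delta)$. By the Cayley–Hamilton theorem, $u^1$ takes $0$ to $0$.

As $\delta\to0$, we have $\chi_k\to(-1)^k\binom{r-1}{k}$. Since $cb=1$, the output $y^1$ produced by $u^1$ satisfies
$$y^1(k\delta)\to(-1)^{k-1}\tbinom{r-2}{k-1}\quad(1\le k\le r-1),\qquad \delta\dot y^1\to(-1)^k\tbinom{r-1}{k},$$
the second limit being uniform on $(k\delta,(k+1)\delta)$.

Fix a small $\delta$ and apply $u^0+Mu^1$, where $|M|$ is large and $M\cdot cX(2\varepsilon)<0$. The output then alternates in sign at all $r+1$ grid points and has nonzero derivative between them. This is the required connection. Property 3 follows from controllability of $(e^{A\delta},X(\delta))$. ∎

### 2.3 Problem description

Consider the agents
$$\dot x_i=A_ix_i+B_iu_i,\qquad x_i\in\mathbb R^{n_i},\quad u_i\in\mathbb R^{m_i},\quad \operatorname{rank}B_i=m_i\ge1. \tag{1}$$
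Put $A=\operatorname{diag}(A_i)$ and $B=\operatorname{diag}(B_i)$. A constant real gain $K=(K_{ij})$ is *admissible* if $K_{ij}=0$ unless $j\to i$. In particular $K_{ii}=0$.

A *channel* $\alpha$ is a scalar component of $u$. It has a column $b_\alpha$ of $B$, a row $k_\alpha$ of $K$, and a measurement $y_\alpha=k_\alpha x$. The protocol is
$$u_\alpha(t)=y_\alpha(t_k^\alpha),\qquad t\in[t_k^\alpha,t_{k+1}^\alpha),\qquad t_0^\alpha=0. \tag{2}$$
Every bounded interval must contain finitely many trigger instants. A single-input agent therefore samples and holds one combined measurement, as in [4].

**Definition 2.** The network is *stabilizable* if there is an admissible $K$ such that, for every $x(0)$, some choice of trigger instants gives $x(t)\to0$.

This definition covers every Zeno-free triggering rule. Let $\mu_j(\lambda)=\dim\ker(\lambda I-A_j)$.

**Definition 3.** The set $\Lambda$ consists of all $\lambda\in\mathbb C$ satisfying one of the following conditions, where $W$ ranges over subsets of components:

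- (a) $\operatorname{rank}[\lambda I-A_i,\ B_i]<n_i$ for some $i$;
- (b) $\lambda\ne0$ and $\sum_{j\in W}\mu_j(\lambda)>\sum_{i\in W^+}m_i$ for some $W$;
- (c) $\lambda=0$ and $\sum_{j\in W\setminus W^+}\mu_j(0)>\sum_{i\in W^+\setminus W}m_i$ for some $W$.

**Definition 4.** A *scalar ring* is a component with at least two agents whose edges form one directed cycle, and in which every $(A_i,B_i)$ has a one-dimensional controllable subspace.

**Remark 1.** Every admissible $K$ has $\operatorname{tr}(BK)=0$. By Liouville's formula, continuous feedback $u=K(t)x$ can stabilize (1) only if $\sum_i\operatorname{tr}A_i<0$, even with time-varying admissible gains. No such condition appears in Definition 3.

## 3 The main results

### 3.1 Modes that no trigger can remove

**Theorem 1.** Let $\lambda\in\Lambda$ and let $K$ be admissible. There is an initial state such that, for all trigger instants,
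$$\limsup_{t\to\infty}e^{-t\operatorname{Re}\lambda}\|x(t)\|>0 .$$

*Proof.* In case (a), some left eigenvector $\varphi$ of $A_i$ has $\varphi B_i=0$. Hence $\varphi x_i(t)=e^{\lambda t}\varphi x_i(0)$.

In cases (b) and (c) we use initial states supported on $W$. Agents upstream of the component of $W$ then stay at zero, so that component evolves on its own.

In case (b), the space $\bigoplus_{j\in W}\ker(\lambda I-A_j)$ has dimension greater than the number of channels in $W^+$. So it contains a vector $\xi$, with $\operatorname{Re}\xi\neq0$, on which every measurement of the component vanishes. On the component, $x=\operatorname{Re}(e^{\lambda t}\xi)$ and $u=0$ is then the solution for all trigger instants.

In case (c), take $(x_j,u_j)\in\ker[A_j,B_j]$ for $j\in W\cap W^+$. Take $x_j\in\ker A_j$ and $u_j=0$ for $j\in W\setminus W^+$, and set all other variables to zero. These vectors form a space of dimension at least
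$$\sum_{j\in W\cap W^+}m_j+\sum_{j\in W\setminus W^+}\mu_j(0)>\sum_{i\in W^+}m_i .$$
So a nonzero one satisfies $u_i=(Kx)_i$ for all $i\in W^+$. For the other agents of the component both sides vanish. This gives a nonzero equilibrium of the component, and sampling does not change it. ∎

### 3.2 Stabilization by periodic schedules

**Assumption 1.** No component is a scalar ring.

A *$T$-periodic schedule* is a state-independent family of trigger instants that repeats with period $T$. It gives $x((k+1)T)=\Pi x(kT)$ for a constant matrix $\Pi$.

**Theorem 2.** Let Assumption 1 hold and let $0\notin\Lambda$. There are an admissible $K$ and a $T$-periodic schedule such that
$$\operatorname{spec}\Pi\subseteq\{0\}\cup\{e^{\lambda T}:\lambda\in\Lambda\}.$$
If $\Lambda=\emptyset$, they can be chosen so that $\Pi=0$.

We first reduce the problem. Set all gains between different components to zero. If a component is a single agent, all its eigenvalues belong to $\Lambda$, and nothing needs to be done.

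In each other component, restrict the agents to their controllable subspaces. The product of these subspaces is invariant, and the eigenvalues on the quotient belong to $\Lambda$ by (a). The restriction does not increase any $\mu_j(\lambda)$.

Accordingly, in Lemmas 5–8 and Proposition 1, **$\mathcal G$ is strongly connected, $N\ge2$, all agents are controllable, and the network is not a scalar ring.** Let $\mathcal N=\bigcap_{k\ge0}\ker KA^k$.

**Lemma 5.** If $0\notin\Lambda$, then all admissible $K$ outside a proper algebraic set satisfy:

1. $k_\beta b_\alpha\ne0$ whenever $\alpha$ is a channel of $j$, $\beta$ is a channel of $i$, and $j\to i$;
2. $\det(A+BK)\ne0$;
3. $\operatorname{spec}(A|_{\mathcal N})\subseteq\Lambda$.

*Proof.* Property 3 says that $K$ is injective on $\ker(\lambda I-A)$ for each eigenvalue $\lambda\notin\Lambda$. Each of the finitely many requirements fails on an algebraic set. So it suffices to satisfy them one at a time, and complex gains may be used. Property 1 is immediate.

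Let $\lambda\notin\Lambda$ be nonzero. Since (b) fails, Hall's theorem assigns to each agent $j$ a set of $\mu_j(\lambda)$ channels of its out-neighbors, these sets being disjoint. Let the assigned channels read coordinates on $\ker(\lambda I-A_j)$. Then $K$ is injective on $\ker(\lambda I-A)$. For $\lambda=0$, injectivity follows from property 2.

For property 2, split each vertex $j$ into an arc $j^{\rm in}\to j^{\rm out}$ with bounds $[\mu_j(0),m_j]$. Replace each edge $j\to i$ by an arc $j^{\rm out}\to i^{\rm in}$ with bounds $[0,\infty]$. For the set $\{j^{\rm out}:j\in W\}\cup\{i^{\rm in}:i\in S\}$, the condition of Lemma 1 is trivial unless $S\supseteq W^+$. In that case it reads
$$\sum_{j\in W\setminus S}\mu_j(0)\le\sum_{i\in S\setminus W}m_i,$$
which holds because (c) fails. So there is an integer circulation. Let $r_j\in[\mu_j(0),m_j]$ be its flow through $j$.

Choose $r_j$ columns $B_j'$ of $B_j$ such that $[A_j,B_j']$ has full row rank. Its kernel has dimension $r_j$ and projects injectively to the state space. Hence some $C_j$ with $r_j$ rows makes $\begin{bmatrix}A_j&B_j'\\C_j&0\end{bmatrix}$ nonsingular.

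Put $B'=\operatorname{diag}(B_j')$ and $C=\operatorname{diag}(C_j)$. The circulation defines a permutation matrix $P$ that matches the rows of $C$ to the selected channels along edges of $\mathcal G$. With $r=\sum r_j$,
$$\gamma^{-r}\det(A+\gamma B'PC)=\det\begin{bmatrix}A&B'\\-PC&\gamma^{-1}I\end{bmatrix}.$$
The right side has a nonzero limit as $\gamma\to\infty$. ∎

Write $z=(x,u)$ and $F=\begin{bmatrix}A&B\\0&0\end{bmatrix}$. Let $e_\alpha$ be the unit vector of the coordinate $u_\alpha$. Sampling channel $\alpha$ is the linear map
$$J_\alpha z=z+(y_\alpha-u_\alpha)e_\alpha .$$
A *word* is a finite product of maps $e^{Ft}$, $t\ge0$, and $J_\alpha$. A state is *null* if some word maps it to zero. The subspace $\mathcal Z_0=\mathcal N\times\{0\}$ is invariant under all words.

**Lemma 6.** For $K$ as in Lemma 5, a subspace $\mathcal Z$ invariant under all words is either the whole space or contained in $\mathcal Z_0$.

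*Proof.* Note that $F\mathcal Z\subseteq\mathcal Z$. Suppose $u_\alpha\ne y_\alpha$ at some point of $\mathcal Z$. Then $e_\alpha\in\mathcal Z$, so $(b_\alpha,0)=Fe_\alpha\in\mathcal Z$. By property 1, $e_\beta\in\mathcal Z$ for every channel $\beta$ of every out-neighbor. By strong connectivity all $e_\beta$ lie in $\mathcal Z$. By controllability $\mathcal Z$ is then the whole space.

Otherwise $u=Kx$ on $\mathcal Z$. Applying this identity to $F^{k+1}z$ gives $KA^k(A+BK)x=0$ for all $k\ge0$. So $(A+BK)x\in\mathcal N$. The invertible matrix $A+BK$ maps $\mathcal N$ onto itself, hence $x\in\mathcal N$ and $u=0$. ∎

Call an eigenvector *dominant* if its eigenvalue is algebraically simple and strictly largest in modulus. We say that $(A,K)$ has *property (P)* if some word has a dominant eigenvector with a neighborhood consisting of null states.

**Proposition 1.** Property (P) holds on a nonempty open set of admissible gains.

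This is proved in Section 3.3. The next proof combines two known devices. One is the use of a dominant eigenvector together with irreducibility, as in the theory of linear groups [17]. The other is the removal of one dimension at a time, as in [11].

*Proof of Theorem 2.* Choose $K$ satisfying both (P) and Lemma 5. Let $R$ be the word in (P), and let $\mathcal H$ be the $R$-invariant hyperplane complementary to its dominant eigenvector.

Let $z\notin\mathcal Z_0$. By Lemma 6, the images of $z$ under words span the whole space, so one of them lies outside $\mathcal H$. Powers of $R$ bring that image arbitrarily close, up to a scalar, to the dominant eigenvector. Scalar multiples of null states are null, so $z$ is null.

If the range of a word is not contained in $\mathcal Z_0$, choose a vector of that range outside $\mathcal Z_0$ and append a word that annihilates it. This lowers the rank. After finitely many steps we obtain a word with range in $\mathcal Z_0$.

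Append waiting time so that the words of all components have a common duration $T>0$. Repeat them periodically, sampling every channel at the multiples of $T$. On the controllable part of a component, $\Pi$ has range in $\mathcal N$ and equals $e^{AT}$ on $\mathcal N$. Property 3 gives the spectral inclusion. If $\Lambda=\emptyset$, there are no single-agent components or uncontrollable parts, and $\mathcal N=0$. Hence $\Pi=0$. ∎

Theorems 1 and 2 together give the characterization.

**Corollary 1.** Under Assumption 1, the following are equivalent:

1. the network is stabilizable;
2. every $\lambda\in\Lambda$ has negative real part;
3. some admissible gain and periodic schedule make (1)–(2) exponentially stable.

When these hold and $\Lambda\neq\emptyset$, the supremum of the attainable exponential decay rates is $-\max_{\lambda\in\Lambda}\operatorname{Re}\lambda$. All initial states can be driven to zero in finite time if and only if $\Lambda=\emptyset$.

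**Remark 2.** Consider $N\ge2$ stabilizable single-input agents on a strongly connected graph, no two of which share an eigenvalue in the closed right half-plane. Then (b) and (c) fail in that half-plane. Unless it is a scalar ring, such a network is stabilizable however unstable its agents are.

### 3.3 Construction of the gains and trigger instants

We now prove Proposition 1. One channel $g$ receives a large gain. At an instant where its measurement nearly vanishes, a small change of that measurement can give $u_g$ any desired value. We therefore look for a trajectory that ends at the origin and on which $y_g=0$ whenever $u_g$ switches.

Fix an admissible $K^0$ and a channel $g$. For any $K$, let $K_\kappa$ be $K$ with row $g$ multiplied by $\kappa$. Suppose that, for some channels $\alpha_1,\dots,\alpha_r\ne g$, the word
$$Q=e^{F\delta}J_{\alpha_r}\cdots e^{F\delta}J_{\alpha_1}e^{F\delta} \tag{3}$$
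satisfies $\ell(e_g)\ne0$. Here $\ell(z)$ is the value of $y_g$ at $Qz$ under $K^0$.

Under $K_\kappa^0$ we have $J_gQ=R_0+\kappa e_g\ell$, with $R_0$ independent of $\kappa$. The rank-one matrix $e_g\ell$ has the nonzero eigenvalue $\ell(e_g)$. Hence, for large $|\kappa|$, the word $J_gQ$ has a dominant eigenvector
$$z_\kappa=e_g+O(1/|\kappa|). \tag{4}$$
Call $z_0$ *accessible* if $S_\kappa z_\kappa\to z_0$ as $\kappa\to-\infty$, for some words $S_\kappa$ under $K^0_\kappa$. In particular, $e_g$ is accessible.

A *run* from $z_0$ is the following idealized evolution on $[0,T]$ under $K^0$.

- Channel $g$ is assigned free values $v_1,\dots,v_p$ at fixed instants $0<\sigma_1<\dots<\sigma_p<T$.
- For each other channel, $[0,T]$ is divided into finitely many intervals. On each of them the channel either follows its measurement continuously or holds the sample taken at the left endpoint. On the first interval, the held value is its initial value.

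Let the parameter $\pi$ consist of $v$ and some of the division points, and put
$$\Psi(\pi)=\big(y_g(\sigma_1),\dots,y_g(\sigma_p),\,x(T)\big).$$
The run with parameter $\pi^0$ is *regular* if $\Psi(\pi^0)=0$ and $\Psi$ has a surjective derivative at $\pi^0$.

**Lemma 7.** If a regular run starts at an accessible state, then for some $\kappa$ property (P) holds for all $(A',K)$ near $(A,K^0_\kappa)$.

*Proof.* Let $E$ be a right inverse of the derivative. Choose $\rho>0$ such that $\|\Psi(\pi^0+E\omega)-\omega\|\le\rho/2$ for $\|\omega\|\le\rho$. Any continuous $\tilde\Psi$ within $\rho/2$ of $\Psi$ on this parameter set has a zero. Indeed, Brouwer's theorem applies to $\omega\mapsto\omega-\tilde\Psi(\pi^0+E\omega)$.

Perform the run with $(A',K,z)$ in place of $(A,K^0,z_0)$. Replace each interval of continuous feedback by a large fixed number of equal sampling intervals, and set
$$\tilde\Psi(\pi)=\big((k_gx(\sigma_k)-v_k/\kappa)_{k=1}^p,\ x(T)\big).$$
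This map is continuous in $\pi$. By continuous dependence and Gronwall's inequality, there is $\varepsilon>0$ with the following property. If $(A',K,z)$ is within $\varepsilon$ of $(A,K^0,z_0)$, if $|\kappa|>1/\varepsilon$, and if the sampling is fine enough, then $\tilde\Psi$ is within $\rho/2$ of $\Psi$.

At a zero of $\tilde\Psi$, each $v_k$ is the true sample under $K_\kappa$, and $x(T)=0$. Sampling all channels at $T$ then gives $u=0$. So $z$ is null for $(A',K_\kappa)$.

Finally, fix $\kappa<-1/\varepsilon$ such that $z_\kappa$ is dominant and $\|S_\kappa z_\kappa-z_0\|<\varepsilon/2$. The dominant eigenvector and the matrix of the word $S_\kappa$ depend continuously on the system matrix and the gain. This gives (P) near $(A,K^0_\kappa)$. ∎

To construct regular runs, we split the agents into single-input *cells*. Order the channels of each agent. Choose a basis adapted to the controllable subspaces of its first column, its first two columns, and so on. The state splits into blocks $\xi_\alpha$ of orders $\nu_\alpha\ge0$, with
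$$\dot\xi_\alpha=\hat A_\alpha\xi_\alpha+\hat b_\alpha u_\alpha+(\text{terms in }\xi_\beta,u_\beta\text{ for later channels }\beta\text{ of the same agent}).$$
Each pair $(\hat A_\alpha,\hat b_\alpha)$ is controllable, and the first cell of each agent has positive order. Let $T_0$ be valid in Lemma 2 for all cells.

Some cells, including $g$, will form a *core*. The others are arranged in a forest. The measurement of a *root* involves only the core. The measurement of any other cell is the flat output of its *parent*, which is the first cell of an in-neighbor and lies outside the core. Channel $g$ may also be attached to a parent in this way.

A *message* is a sequence of samples, taken at increasing instants along a path that starts at a root. Channels outside the core sample only as part of a message. We require that a message passing through a cell be sampled by the next channel before another message arrives at that cell.

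**Lemma 8.** Let the states and inputs outside the core start at zero, and let $T\le T_0$. Suppose exactly $\nu_\alpha$ messages end at each cell $\alpha$ outside the core, and any remaining messages end at $g$. Regard the values taken by the roots as free variables. Then the linear map from these values to the final states $\xi_\alpha(T)$ outside the core, together with the values of $y_g$ at the arrivals at $g$, is bijective.

*Proof.* Both spaces have dimension equal to the number of messages, so it suffices to prove injectivity. Suppose the image is zero.

A cell that is not first in its agent is a leaf, and it samples exactly $\nu_\alpha$ times. Treat these cells in reverse order within each agent. By Lemma 3, their inputs and states vanish.

Now treat the first cells, from the leaves to the roots. If all samples taken by the children of $\alpha$ vanish, then the flat output of $\alpha$ has a zero in all but $\nu_\alpha$ of its holding intervals. By Lemma 3, all samples taken by $\alpha$ vanish. ∎

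We will use the following observation. If every root samples only where its measurement is zero, everything outside the core stays zero. To first order, the cells outside the core then respond only to variations of the root values. If root $\alpha$ samples at a *simple* zero $\theta$, the variation of its value is
$$\dot y_\alpha(\theta)\,\Delta\theta+\Delta y_\alpha(\theta). \tag{5}$$
This can be prescribed freely through $\Delta\theta$, whatever the other variations are.

*Proof of Proposition 1.* There are four cases.

**Case 1: some column of some $B_i$ is not an eigenvector of $A_i$.**

Put this channel first in agent $i$ and call it $g$. Its cell has order at least two and forms the core. Apply Lemma 4 to it with $D=\sum_{\alpha\ne g}\nu_\alpha$.

Take a directed spanning tree of $\mathcal G$ rooted at $i$, and define $K^0$ as follows.

- All channels of the children of $i$ are roots and read $c\xi_g$.
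- All channels of $i$ have as parent the first cell of one fixed in-neighbor of $i$.
- All channels of any other agent have as parent the first cell of its parent in the tree.

In (3), take the first cells on the path from a root to $g$. Then $\ell(e_g)$ is a product of step responses at time $\delta$, so it is nonzero for small $\delta$.

Start at $e_g$ and give $g$ the input of Lemma 4. In each $(\sigma_{k-1},\sigma_k)$, send from the last of the zeros provided by that lemma a message that reaches $g$ at $\sigma_k$. From the $D$ remaining zeros, send $\nu_\alpha$ messages to each cell $\alpha\ne g$. Complete each message before the next one starts. Then $\Psi=0$.

By Lemma 8 and (5), the variations of all $y_g(\sigma_k)$ and of all final states outside the core can be prescribed. By property 3 of Lemma 4, the variation of $\xi_g(T)$ can then be prescribed through $v$, while (5) keeps the root values as chosen. So the run is regular, and Lemma 7 applies.

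**Reduction of the remaining cases.**

Now every column of every $B_i$ is an eigenvector. By controllability these columns form a basis, in which agent $i$ splits into $m_i$ uncoupled scalar agents. Regard these as separate vertices. The new graph is strongly connected. It is not a single cycle: if some $m_i\ge2$, then some vertex has two out-neighbors, and otherwise Assumption 1 applies.

Rescaling time and input shows that $(A,K)$ has (P) if and only if $(\varepsilon A,\varepsilon K)$ has it. Since Lemma 7 allows small changes of $A$, it suffices to verify its hypotheses for $A=0$. Thus $\dot x_j=u_j$ from now on, and $T_0$ is arbitrary.

Let $\mathcal C$ be a longest directed cycle.

**Case 2: $\mathcal C$ contains every vertex.**

There is an edge $g\to h$ not on $\mathcal C$. Let $1,\dots,d$, with $d\ge1$, be the vertices of $\mathcal C$ strictly between $g$ and $h$. Let every vertex read its predecessor on $\mathcal C$, except that $y_h=x_g-\gamma x_d$.

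The core is $\{g,1,\dots,d\}$, and $1,\dots,d$ use continuous feedback. It is a chain of $d+1$ integrators with flat output $x_d$, so Lemma 4 supplies $\gamma$ and the input of $g$. The only root is $h$. The argument of Case 1 now applies, with (3) following the edge $g\to h$ and then $\mathcal C$.

**Common setting for Cases 3 and 4.**

Suppose $\mathcal C$ misses a vertex. Then some path leaves $\mathcal C$ at a vertex $g$, visits one or more vertices outside $\mathcal C$, and first returns at a vertex $h$, possibly $h=g$. The arc of $\mathcal C$ from $g$ to $h$, which is all of $\mathcal C$ if $h=g$, also has an interior vertex. Otherwise $\mathcal C$ could be lengthened.

Call these two paths *branches* 1 and 2, where branch 2 is at least as long as branch 1. Let $j_1,j_2$ be their last interior vertices. Keep the edges of $\mathcal C$ and of the path. Give each remaining vertex one incoming edge, so that all vertices are reachable from $g$. Let all these edges have gain $1$, except that
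$$y_h=x_{j_1}-x_{j_2}.$$
In (3), follow branch 1 and then return to $g$. This gives $\ell(e_g)=\delta^{r+1}$.

**Case 3: each branch has one interior vertex.**

The core is $\{g,j_1,j_2\}$. Let $\phi$ be the $C^1$ function supported on $[0,3]$ with $\ddot\phi=1,-2,1$ on the three unit intervals, and put
$$Y(t)=\sum_{k=0}^N(-1)^k\phi(t-k),\qquad T=N+3,\qquad\sigma_k=k .$$
The function $Y$ has simple zeros at $2,\dots,N+1$. Its derivative has $N+1$ simple zeros at non-integers, and $\ddot Y$ is nonzero on every unit interval. Start at $e_g$, take $u_g=\ddot Y$, and let $j_1,j_2$ use continuous feedback. Then $x_g=\dot Y$, $x_{j_1}=x_{j_2}=Y$ and $y_h\equiv0$.

If $h\ne g$, then $h$ is a root. Fix the messages required by Lemma 8 in its tree, including one that reaches $g$ at each $\sigma_k$. If $h=g$, its sampling instants are the $\sigma_k$.

The sampling instants of $h$ divide $[0,T]$ into intervals. Inside the $l$-th of them, away from the integers and the zeros just listed, let $j_1$ and $j_2$ begin a hold at a common instant. The holds last for times $\eta$ and $\eta_l$ respectively, and then continuous feedback resumes. The $\eta_l$ are parameters with nominal value $\eta$. This pair of holds changes $x_{j_1}-x_{j_2}$ by
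$$u_g(\eta_l^2-\eta^2)/2, \tag{6}$$
and the difference is constant outside the holds.

At the nominal values we still have $y_h\equiv0$, while $x_{j_1}(T)=O(\eta^2)$. The affine map $v\mapsto(x_g(T),x_{j_1}(T))$ is onto for $\eta=0$. So for small $\eta$, an $O(\eta^2)$ correction of $v$ makes both values zero. The simple zeros of $x_g$ and of $x_{j_1}=x_{j_2}$ persist. Use them to start the messages of the roots other than $h$, each of which needs fewer than $N$ messages. Then $\Psi=0$.

By (6), the derivative of the values of $y_h$ at its sampling instants and at $T$, with respect to $(\eta_l)$, is triangular with nonzero diagonal. The derivative of these values with respect to $v$ is zero. The parameters $v$ control $x_g(T)$ and $x_{j_1}(T)$, and (5) controls the other root values. By Lemma 8 the run is regular, and Lemma 7 applies.

**Case 4: branch 2 has at least two interior vertices.**

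The core is $\{g\}$, and the roots are the vertices that read $x_g$. In particular $j_2$ is not a root.

*The initial state.* Let $Q_\theta$ be the word (3) with its first sample moved from time $\delta$ to time $\theta\in[0,\delta]$. By (4), the value of $u_g$ in $J_gQ_\theta z_\kappa$ is
$$\kappa\,\theta(2\delta-\theta)\delta^{r-1}+O(1).$$
Choose $M$ that strictly bounds the absolute value of the last term, uniformly in $\theta$ and in large $|\kappa|$. For very negative $\kappa$, the intermediate value theorem gives $\theta_\kappa$ at which $u_g=-M$, and necessarily $\theta_\kappa\to0$. Hence the state $z_0$ with $x_g=(r+1)\delta$, $u_g=-M$ and all other entries zero is accessible.

*The core trajectory.* Put
$$p=N-1,\qquad \zeta_k=(r+1)\delta/M+k-1,\qquad T=\zeta_{p+1}.$$
Call $(\zeta_k,\zeta_{k+1})$ the $k$-th *window*. For any choice of one $\sigma_k$ in each window, there are values $v_k$ for which the piecewise linear function $x_g$ has simple zeros at $\zeta_1,\dots,\zeta_p$ and vanishes at $T$. Also, $x_g(T)$ has nonzero derivative in $v_p$.

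By (5), it remains to arrange messages starting at the $\zeta_k$ so that the root values control all $y_g(\sigma_k)$ and all $x_j(T)$, $j\ne g$. Lemma 8 does not apply directly, because $h$ has two parents.

*The messages.* Let $\mathcal D$ be the set of vertices other than $g$ whose path from $g$ passes through or ends at $h$. Take $\mathcal D=\emptyset$ if $h=g$. Let $\mathcal U$ consist of the remaining vertices other than $g$, and let $\mathcal U_2\subseteq\mathcal U$ be the tree containing the interior of branch 2.

Assign the $p$ windows bijectively to the vertices $j\ne g$. At the left endpoint of the window of $j$, start one message to $j$ and one to $g$, from different roots:

- if $j\in\mathcal D$, they use the two different branches;
- if $j\in\mathcal U_2$, the message to $g$ uses branch 1;
- otherwise, the message to $g$ uses branch 2.

Fix their later sampling instants in $\mathcal U$ inside the window, so that $j_1$ and $j_2$ never sample together. For each message passing from $j_1$ to $h$, also fix the instant in the window at which $h$ samples it. Consider these linear functionals of the root values:

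- $x_j(T)$ for $j\in\mathcal U$;
- $y_h$ at the instants just fixed;
- the jump of $u_{j_2}$ at each message that is to pass from $j_2$ to $h$.

There is one functional per message. We claim that they form a basis of the dual space.

Suppose they all vanish, and apply Lemma 3 in $\mathcal U_2$ from the leaves upward. At $j_2$, first delete the sampling instants of the messages bound for $h$; this is allowed because the input does not jump there. We conclude that all inputs and states in $\mathcal U_2$ vanish. Then $y_h=x_{j_1}$, and the same induction covers the rest of $\mathcal U$. This proves the claim.

The jump of $u_{j_2}$ at an instant $\tau$ is minus the jump in slope of the piecewise linear function $y_h$. For small $\varepsilon$, it is therefore a fixed linear combination of $y_h(\tau-\varepsilon)$, $y_h(\tau)$ and $y_h(\tau+\varepsilon)$. By the exchange lemma, the jumps can be replaced one at a time by one of their three values, keeping a basis. Let $h$ sample at the resulting instants. They lie in the correct windows, and all sampling instants of $h$ are distinct by linear independence.

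Thus the root values freely control the final states in $\mathcal U$ and all samples of $h$. If $h=g$, each window contains exactly one such sample, and its instant is $\sigma_k$. If $h\ne g$, complete the messages through $\mathcal D$ inside their windows, one after another. Let $\sigma_k$ be the arrival instants at $g$, and apply Lemma 8 to the tree $\mathcal D$ with root $h$. In both situations the run is regular, and Lemma 7 completes the proof. ∎

### 3.4 Event-triggered implementation

A scheduled update may be skipped when the local error is small. The following rule combines periodic checking [18] with a hybrid threshold of the kind used in [4]. At a scheduled instant $t>0$, channel $\alpha$ updates if and only if
$$|y_\alpha(t)-u_\alpha(t^-)|>\rho\,|u_\alpha(t^-)|+\eta_0e^{-\eta t}. \tag{7}$$

**Theorem 3.** Let Assumption 1 hold, let $\Lambda$ lie in the open left half-plane, and take the gain and schedule of Theorem 2. There is $\rho_0>0$ such that rule (7) gives exponential convergence to zero for all $0\le\rho<\rho_0$, $\eta_0\ge0$ and $\eta>0$. The inter-event times have a positive lower bound independent of the initial state.

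*Proof.* Events occur only at scheduled instants, which gives the lower bound. At each such instant the state undergoes $J_\alpha$ up to an error of norm at most $\rho\|z\|+\eta_0e^{-\eta t}$. For $\rho\le1$, the states $z_k=z(kT^-)$ therefore satisfy
$$\|z_{k+1}-\hat\Pi z_k\|\le C\big(\rho\|z_k\|+\eta_0e^{-\eta kT}\big),$$
where $\hat\Pi$ is the word of one period and $C$ is a constant.

This word begins by sampling all channels, so it has the same nonzero eigenvalues as $\Pi$. Choose a norm in which $\hat\Pi$ is a contraction. For small $\rho$, the sequence $z_k$ converges exponentially to zero. Within the $k$-th period, $\|z\|$ is bounded by a constant times $\|z_k\|+\eta_0e^{-\eta kT}$. ∎

**Remark 3.** The test (7) uses only local data. The gains and the schedule are designed centrally, however, and the agents need a common clock.

### 3.5 Scalar rings and identical agents

Assumption 1 cannot be dropped for any ring length. The proof follows a single sign change around the ring, in the spirit of the theory of monotone cyclic feedback systems [19].

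**Theorem 4.** If some component is a scalar ring whose controllable eigenvalues $a_i$ are all nonnegative, then the network is not stabilizable.

*Proof.* Start all other agents and all uncontrollable coordinates at zero, and let $N$ denote the length of the ring. If one ring gain is zero, the receiving agent obeys $\dot x_i=a_ix_i$ and does not converge. Otherwise, rescale time and states so that $\dot x_l=a_lx_l+u_l$, where $u_l$ is the latest sample of $x_{l-1}$ and $x_0=\pm x_N$. With the plus sign, the solution starting from $(1,\dots,1)$ is nondecreasing.

With the minus sign, extend the indices by $x_{l+N}=-x_l$, $u_{l+N}=-u_l$ and $a_{l+N}=a_l$. Start from $x_1=0$ and $x_2=\dots=x_N=-1$. Say that the ring is in *phase $l$* when
$$u_l>0,\qquad x_j>0\ \text{ and }\ u_j\ge0\quad(l-N<j<l).$$
Phase 1 begins at $\tau_1=0$. During phase $l$ the listed $x_j$ are nondecreasing. So the phase can end only when channel $l+1$ samples a positive value of $x_l$. Phase $l+1$ begins at that instant $\tau_{l+1}$, and $x_{l+1}(\tau_{l+1})<0$.

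If some phase never ends, then $x\not\to0$. Otherwise $\tau_l\to\infty$. In phase $l$, the state $x_l$ has a unique zero $t_l$, and it is nondecreasing on $[t_l,\tau_{l+N}]$.

Suppose $N\ge3$. Put $U_l=u_l(t_l)$ and $H_l=|x_l(\tau_l)|$. Since $x_{l-1}$ is nondecreasing during phases $l$ and $l+1$, so is $u_l$. Therefore
$$H_l\le U_l(t_l-\tau_l),\qquad H_{l+N}\ge U_l(t_{l+1}-\tau_{l+1})\ge U_lH_{l+1}/U_{l+1}.$$
Hence the positive product $U_lH_{l+1}\cdots H_{l+N-1}$ is nondecreasing in $l$. Each factor is the absolute value of a state coordinate at a time not before $\tau_l$. So $x\not\to0$.

Suppose $N=2$. Put
$$V=u_1x_0+u_2x_1-\tfrac12(u_1^2+u_2^2)\le\tfrac12\|x\|^2 .$$
Then $V(0)=\frac12$, and sampling does not decrease $V$. Between samples, $\dot V=a_2x_0\dot x_1-a_1x_1\dot x_0$. The product $x_0x_1$ vanishes at every $t_l$, so the integral of this expression over $[t_l,t_{l+1}]$ equals
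$$(a_1+a_2)\int_{t_l}^{t_{l+1}}x_{l-1}\dot x_l\,dt\ge0 .$$
Since $t_1=0$, we obtain $\|x(t_l)\|\ge1$ for all $l$. ∎

**Corollary 2.** Let all agents have the same stabilizable single-input pair $(A_0,b_0)$, with $A_0$ not Hurwitz. The network is stabilizable if and only if the vertices of $\mathcal G$ can be covered by vertex-disjoint directed cycles and no component is a scalar ring.

*Proof.* Every eigenvalue of $A_0$ in the closed right half-plane is controllable and has geometric multiplicity one. For such an eigenvalue, both (b) and (c) reduce to $|W|>|W^+|$. By Hall's theorem, no such $W$ exists exactly when $\mathcal G$ has a cycle cover. If there is a scalar ring, the only controllable eigenvalue of $A_0$ is nonnegative, and Theorem 4 applies. Otherwise Corollary 1 applies. ∎

## 4 Examples

The following examples are exact calculations.

**Example 1 (the trace obstruction).** Let $\ddot w+w=u_1$ and $\dot x=u_2$, with edges in both directions. The total trace is zero, so no continuous harmonic control stabilizes this pair. Take $y_1=x$ and $y_2=(\sqrt3\,\dot w-w)/(2\pi)$, and sample both with period $2\pi/3$. In the coordinates $(w,\dot w,x)$,
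$$\Pi=\begin{bmatrix}-1/2&\sqrt3/2&3/2\\-\sqrt3/2&-1/2&\sqrt3/2\\-1/3&1/\sqrt3&1\end{bmatrix},\qquad\det(zI-\Pi)=z^3 .$$
Every solution is zero from $t=2\pi$ on.

**Example 2 (the unstable agent of [4]).** Place three copies of
$$A_0=\begin{bmatrix}1&1\\2&-3\end{bmatrix},\qquad b_0=\begin{bmatrix}-1\\0\end{bmatrix}$$
on a directed triangle. Under continuous constant gains, the characteristic polynomial differs from $(s^2+2s-5)^3$ by a polynomial of degree at most three. Its coefficient of $s^4$ is always $-3$, so it is never Hurwitz. Here Assumption 1 holds and $\Lambda=\emptyset$. By Theorem 2, constant gains with a periodic schedule give finite-time convergence.

**Example 3 (the role of the eigenvalue zero).** Take agents $\dot x_i=a_ix_i+u_i$ on the graph formed by the cycles $5\to1\to3\to5$ and $5\to2\to4\to5$. Let $a_1=a_2=a\ge0$ and $a_3=a_4=a_5=-1$.

The set $W=\{1,2,3,4\}$ has $W^+=\{3,4,5\}$. The argument for case (c) of Theorem 1, applied to $A-aI$, shows that $a$ is an eigenvalue of $A+BK$ for every admissible $K$. So $a$ is a fixed mode in the sense of [5]. For $a=0$ we have $0\in\Lambda$, and the network is not stabilizable. For every $a>0$ we have $\Lambda=\{-1\}$, and it is stabilizable.

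## 5 Conclusion

For linear agents on a directed graph without scalar rings, constant neighbor gains with separately triggered inputs stabilize the network exactly when $\Lambda$ is stable. Periodic schedules stabilize the same networks as arbitrary triggering rules, with the same supremal decay rate. The choice of sampling instants overcomes the trace obstruction and the fixed modes outside $\Lambda$.

Three questions remain open here: scalar rings containing both negative and nonnegative controllable poles, multi-input agents whose channels must be sampled simultaneously, and quantitative bounds on the gains and the period.

## References

[1] H. Kim, H. Shim, J. Back and J. H. Seo, "Stabilizability of a group of single integrators and its application to decentralized formation problem," *Proc. IEEE CDC–ECC*, 2011.

[2] Z. Duan, L. Huang, J. Wang and L. Wang, "Harmonic control between two systems," *Acta Automatica Sinica*, vol. 29, 2003.

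[3] X. Liu, Z. Ji and T. Hou, "Stabilization of heterogeneous multiagent systems via harmonic control," *Complexity*, article 8265637, 2018.

[4] Y. Sun, Z. Ji, Y. Liu and C. Lin, "Stabilizability of multi-agent systems under event-triggered controllers," arXiv:2209.11958, 2022.

[5] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Automatic Control*, vol. 18, 1973.

[6] B. D. O. Anderson and D. J. Clements, "Algebraic characterization of fixed modes in decentralized control," *Automatica*, vol. 17, 1981.

[7] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Automatic Control*, vol. 26, 1981.

[8] Z. Gong and M. Aldeen, "Stabilization of decentralized control systems," *J. Mathematical Systems, Estimation, and Control*, vol. 7, 1997.

[9] Ü. Özgüner and E. J. Davison, "Sampling and decentralized fixed modes," *Proc. American Control Conference*, 1985.

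[10] M. Pajic, R. Mangharam, G. J. Pappas and S. Sundaram, "Topological conditions for in-network stabilization of dynamical systems," *IEEE J. Selected Areas in Communications*, vol. 31, 2013.

[11] Z. Artstein and G. Weiss, "State nullification by memoryless output feedback," *Mathematics of Control, Signals, and Systems*, vol. 17, 2005.

[12] K.-K. Zhang and E. Fridman, "Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems," arXiv:2610.38417, 2026.

[13] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[14] A. J. Hoffman, "Some recent applications of the theory of linear inequalities to extremal combinatorial analysis," *Proc. Symposia in Applied Mathematics*, vol. 10, 1960.

[15] G. Pólya, "On the mean-value theorem corresponding to a given linear homogeneous differential equation," *Trans. American Mathematical Society*, vol. 24, 1922.

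[16] I. J. Schoenberg and A. Whitney, "On Pólya frequency functions III," *Trans. American Mathematical Society*, vol. 74, 1953.

[17] J. Tits, "Free subgroups in linear groups," *J. Algebra*, vol. 20, 1972.

[18] W. P. M. H. Heemels, M. C. F. Donkers and A. R. Teel, "Periodic event-triggered control for linear systems," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[19] J. Mallet-Paret and H. L. Smith, "The Poincaré–Bendixson theorem for monotone cyclic feedback systems," *J. Dynamics and Differential Equations*, vol. 2, 1990.
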